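\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{mdef}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\af}{\mathfrak A}
\newcommand{\ar}{\mathcal A}
\newcommand{\att}{\mathit{Att}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\undec}{\mathtt{undec}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\HB}{\mathit{HB}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Vul}{\mathtt{Vul}}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}
\newcommand{\BB}{\mathcal B}
\newcommand{\LI}{\mathcal L2\mathcal I}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\hgt}{ht}

\title{On the Equivalence between Infinite Logic Programs\\ and Argumentation Frameworks}
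\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alc\^antara, Cordeiro and S\'a proved that the partial stable, well-founded, regular, stable and $L$-stable models of a finite Normal Logic Program (NLP) correspond one-to-one to the complete, grounded, preferred, stable and semi-stable labellings of a framework with sets of attacking arguments (SETAF). We extend this equivalence to programs with any number of finite rules, and show that, with auxiliary arguments, it can always be achieved by a Dung framework. For countable programs we determine the exact worst-case cost of doing so: $\aleph_1$ arguments always suffice, and some programs require that many. More generally, consider the countable programs whose minimal vulnerability sets have at most $k\ge 2$ atoms. Attacks of size at most $k$ give the one-to-one equivalence with countably many arguments, whereas every smaller bound on attacks requires $\aleph_1$ arguments in the worst case. The lower bound applies to all translations that preserve the five semantics one-to-one, and it holds for the ground instantiation of a finite program with function symbols. No assumption on the size of the continuum is made.
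\end{abstract}

\noindent\textbf{Keywords:} Abstract Argumentation, SETAF, Logic Programming Semantics, Infinite Frameworks

\section{Introduction}\label{s:intro}

Logic programming and argumentation both describe conclusions that may have to be withdrawn. A logic program does so with rules that rely on the failure of other derivations. An argumentation framework does so with arguments that defeat one another. Translations between the two tell us which features of one formalism are needed to express the other.

When \citet{dung} introduced Abstract Argumentation Frameworks (AAFs), he also translated Normal Logic Programs (NLPs) into them, preserving the stable and well-founded semantics. \citet{wu} matched partial stable models with complete labellings. One pair of semantics resisted: \citet{caminada} showed that under the usual translation, $L$-stable models need not correspond to semi-stable labellings. Both semantics minimise what is left undecided, but the first minimises over atoms and the second over arguments.

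The correspondence has been recovered in richer formalisms, such as dialectical frameworks \citep{adf}. Our starting point is the theorem of \citet{source} on frameworks with sets of attacking arguments, or SETAFs \citep{nielsen}. For a translation also found by \citet{konig}, they give a bijection between the partial stable models of a finite NLP and the complete labellings of a SETAF. It matches well-founded, regular, stable and $L$-stable models with grounded, preferred, stable and semi-stable labellings. We say that a framework with this property \emph{represents} the program.

That theorem assumes finiteness, which fails for ground programs as soon as variables and function symbols are used. It also places no bound on the size of collective attacks. In this paper we remove the finiteness assumption and determine, for countable programs, the worst-case number of arguments needed under each bound on attacks. Rule bodies are finite throughout. Our results are the following:
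\begin{itemize}
\item The translation of \citet{source} represents every NLP, of any cardinality, if infinite attacks are admitted (Theorem~\ref{t:same}).
\item Every NLP is represented by an AAF with auxiliary arguments. For a countable NLP, $\aleph_1$ arguments suffice, although there may be $2^{\aleph_0}$ models (Theorem~\ref{t:dung}).
\item For each $k\ge2$ there is a countable NLP, with bodies of at most $k$ literals, all negative, that is not represented by any countable SETAF whose attacks have size less than $k$ (Theorem~\ref{t:lower}). In particular, $\aleph_1$ is optimal for AAFs.
\end{itemize}
A simple construction shows that attacks of size $k$ do suffice for such programs (Theorem~\ref{t:finite}), so the threshold is exact (Theorem~\ref{t:main}). The first result is a short extension of the finite theorem. The second and third are our main contribution.

The negative result of \citet{caminada} concerns one translation. Ours concerns all countable representing frameworks, computable or not. \citet{dvorak} separate finite SETAFs by attack size according to their sets of extensions, whereas we allow arbitrary auxiliary arguments and ignore their labels. \citet{flouris} study translations from SETAFs to AAFs, and \citet{buraglio} study the connection with programs under updates. For infinite AAFs, \citet{baumann} investigate expressiveness and intertranslatability of semantics, and \citet{andrews} the complexity of the grounded semantics. We know of no earlier work that determines how many arguments the $L$-stable correspondence requires for infinite programs. Our lower bound adapts the method of tagged trees due to \citet{steel}.

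Section~\ref{s:prelim} fixes the definitions. Section~\ref{s:setaf} translates NLPs into SETAFs, and Section~\ref{s:aaf} translates them into AAFs. Section~\ref{s:lower} presents the lower bound and the exact threshold, and Section~\ref{s:concl} concludes. All proofs are collected in Appendix~\ref{s:proofs}. We work in ZFC.

\section{Preliminaries}\label{s:prelim}

A \emph{literal} over a set $A$ is $c$ or $\neg c$ with $c\in A$, and $\bar\ell$ denotes the complement of a literal $\ell$. A set of literals is \emph{consistent} if it has no complementary pair. Finite sets count as countable.

\subsection{SETAF}

\begin{mdef}[SETAF]
A SETAF is a pair $\af=(\ar,\att)$, where $\ar$ is any set and $\att\subseteq(2^{\ar}\setminus\{\emptyset\})\times\ar$. The members of $\att(c)=\{\BB\mid(\BB,c)\in\att\}$ are the \emph{attacks on $c$}. As in \citet{source}, no attack on $c$ may properly contain another. The \emph{size} of an attack $\BB$ is $|\BB|$. An AAF is a SETAF whose attacks all have size $1$.
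\end{mdef}

A \emph{labelling} is a map $\LL:\ar\to\{\inn,\out,\undec\}$. We write $\inn(\LL)$, $\out(\LL)$ and $\undec(\LL)$ for the sets of arguments with each label, and identify $\LL$ with the consistent set $\inn(\LL)\cup\{\neg c\mid c\in\out(\LL)\}$. For any set $Z$ of literals over $\ar$, define $\Phi_\af(Z)$ by
\begin{align*}
c\in\Phi_\af(Z)&\iff\text{every $\BB\in\att(c)$ has a member $b$ with $\neg b\in Z$},\\
\neg c\in\Phi_\af(Z)&\iff\text{some $\BB\in\att(c)$ is contained in $Z$}.
\end{align*}

\begin{mdef}[Semantics; \citealp{flouris}]
A labelling $\LL$ is \emph{complete} if $\Phi_\af(\LL)=\LL$. Among the complete labellings, the \emph{grounded} and \emph{preferred} ones are those with minimal and maximal $\inn(\LL)$, respectively. The \emph{stable} ones have $\undec(\LL)=\emptyset$, and the \emph{semi-stable} ones have minimal $\undec(\LL)$. All comparisons are by inclusion.
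\end{mdef}

\subsection{Logic Programs and Semantics}

An NLP $P$ is a set, possibly infinite, of rules
\begin{equation}\label{e:rule}
c\leftarrow a_1,\dots,a_m,\naf b_1,\dots,\naf b_n\qquad(m,n\in\omega).
\end{equation}
It is \emph{atomic} if $m=0$ in all rules. Its atoms form the set $\HB_P$. An \emph{interpretation} $\MM=\langle T,F\rangle$ consists of disjoint sets of true and false atoms. We identify it with $T\cup\{\neg c\mid c\in F\}$. It \emph{decides} the atoms in $T\cup F$. The other atoms are \emph{undefined} and form the set $\undec(\MM)$.

The least three-valued model $\Omega_P(\MM)=\langle T',F'\rangle$ of the reduct of $P$ \citep{przymusinski} can be described as follows. The set $T'$ is the least set closed under the positive parts of the rules whose negated atoms all lie in $F$. The set $\HB_P\setminus F'$ is the least set closed under the positive parts of the rules with no negated atom in $T$.

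\begin{mdef}[Semantics]
An interpretation $\MM=\langle T,F\rangle$ is a \emph{partial stable model} if $\Omega_P(\MM)=\MM$. Among these models, the \emph{well-founded} and \emph{regular} ones are those with minimal and maximal $T$, respectively. The \emph{stable} ones have $\undec(\MM)=\emptyset$, and the \emph{$L$-stable} ones have minimal $\undec(\MM)$.
\end{mdef}

\begin{mdef}[Vulnerabilities]
The families $\Vul(c)$, for $c\in\HB_P$, are the least ones such that, for each rule \eqref{e:rule} of $P$ and all $V_i\in\Vul(a_i)$, the set $V_1\cup\dots\cup V_m\cup\{b_1,\dots,b_n\}$ belongs to $\Vul(c)$. We say $P$ has \emph{width at most $k$} if every minimal member of every $\Vul(c)$ has at most $k$ elements.
\end{mdef}

Thus each $V\in\Vul(c)$ is the finite set of atoms negated in a derivation tree for $c$. Forbidding the repetition of a rule along a branch, as \citet{source} do, leaves the minimal sets unchanged. An atomic program with at most $k$ literals per body has width at most $k$.

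For any set $Z$ of literals over $\HB_P$, define $\Phi_P(Z)$ by
\begin{align*}
c\in\Phi_P(Z)&\iff\text{some $V\in\Vul(c)$ has $\neg b\in Z$ for all $b\in V$},\\
\neg c\in\Phi_P(Z)&\iff\text{every $V\in\Vul(c)$ meets $Z$}.
\end{align*}
The least set closed under positive rules with finite bodies consists of the atoms with a finite derivation. Hence $\Phi_P$ agrees with $\Omega_P$ on interpretations, as in Lemma~1 of \citet{source}. The partial stable models are therefore the consistent fixed points of $\Phi_P$. We will use the following standard facts.

\begin{lem}\label{l:fix}
Let $\Phi$ be $\Phi_\af$ or $\Phi_P$.
\begin{enumerate}
\item[(i)] If $Z$ is consistent and $Z\subseteq\Phi(Z)$, there is a consistent fixed point $Z^*\supseteq Z$ that is contained in every $R\supseteq Z$ with $\Phi(R)\subseteq R$.
\item[(ii)] Every consistent fixed point is contained in a maximal one.
\item[(iii)] The grounded labelling (well-founded model) is the least consistent fixed point. The preferred labellings (regular models) are the maximal ones.
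\end{enumerate}
\end{lem}

\section{From NLP to SETAF}\label{s:setaf}

\subsection{SETAF Construction}

We consider two frameworks. The first is that of \citet{konig} and \citet{source}, read without the finiteness assumption.

\begin{mdef}
The arguments of $\af_P$ are $\ar_P=\{c\in\HB_P\mid\Vul(c)\ne\emptyset\}$. The attacks on $c$ are the minimal subsets of $\ar_P$ that meet every $V\in\Vul(c)$.
\end{mdef}

The second uses an argument $c^\circ$ for the assumption $\naf c$. Treating negated atoms as arguments is a known idea \citep{bochman,schulz,konig}. We record this version because it is the upper bound that Section~\ref{s:lower} proves optimal.

\begin{mdef}
The arguments of $\af_P^\circ$ are an unattacked argument $\top$ and, for each $c\in\HB_P$, the arguments $c$ and $c^\circ$. The only attack on $c$ is $\{c^\circ\}$. Each minimal $V\in\Vul(c)$ gives an attack on $c^\circ$, namely $\{b^\circ\mid b\in V\}$ if $V\neq\emptyset$, and $\{\top\}$ if $V=\emptyset$.
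\end{mdef}

\subsection{Equivalence Results}

The next definition states the conclusion of Theorems 5 and 6 of \citet{source} for an arbitrary framework.

\begin{mdef}[Representation]\label{d:rep}
Let $P$ be an NLP and $\af=(\ar,\att)$ a SETAF. For a labelling $\LL$, put
\[
\LI(\LL)=\big\langle\,\inn(\LL)\cap\HB_P,\ (\out(\LL)\cap\HB_P)\cup(\HB_P\setminus\ar)\,\big\rangle .
\]
We say that $\af$ \emph{represents} $P$ if
\begin{enumerate}
\item $\LI$ maps the complete labellings of $\af$ bijectively onto the partial stable models of $P$;
\item a complete labelling $\LL$ is grounded, preferred, stable or semi-stable iff $\LI(\LL)$ is, respectively, well-founded, regular, stable or $L$-stable.
\end{enumerate}
The arguments outside $\HB_P$ are \emph{auxiliary}.
\end{mdef}

The map $\LI$ preserves inclusion, and $\undec(\LI(\LL))=\undec(\LL)\cap\HB_P$. All our positive results follow from one criterion.

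\begin{lem}\label{l:crit}
Suppose that item 1 of Definition~\ref{d:rep} holds and that the inverse bijection preserves inclusion. Suppose also that there is a partial map $\pi$ from $\ar$ to $\HB_P$ with $\undec(\LL)=\pi^{-1}(\undec(\LI(\LL)))$ for every preferred $\LL$. Then $\af$ represents $P$.
\end{lem}

\begin{theo}\label{t:same}
For every NLP $P$, the SETAF $\af_P$ represents $P$.
\end{theo}

Without auxiliary arguments, infinite attacks cannot always be avoided.

\begin{example}
Let $P=\{c_i\leftarrow\naf c_j\mid i,j\in\omega,\ i\ne j\}$. For each $j$ there is a stable model in which only $c_j$ is false. Suppose $P$ is represented with finite attacks and no auxiliary arguments. The labelling for $j=0$ yields a finite attack $\BB\subseteq\{c_1,c_2,\dots\}$ on $c_0$. Choose $j\ge1$ with $c_j\notin\BB$. The labelling for $j$ labels $c_0$ and all of $\BB$ as $\inn$, which is impossible.
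\end{example}

\begin{theo}\label{t:finite}
For every NLP $P$, the SETAF $\af_P^\circ$ represents $P$ and has finite attacks. It is countable if $P$ is. If $P$ has width at most $k$, where $k\ge1$, its attacks have size at most $k$.
\end{theo}

\section{From NLP to AAF}\label{s:aaf}

We now eliminate collective attacks. Only the semi-stable semantics makes this difficult.

\begin{rmk}\label{r:four}
Consider this variant of the usual translations \citep{dung,wu,caminada}. Take arguments $c$ and $c^\circ$ for each atom, and one argument for each vulnerability set $V$. Let $b$ attack $V$ if $b\in V$, let $V$ attack $c^\circ$ if $V\in\Vul(c)$, and let $c^\circ$ attack $c$. The labels $\MM$ of the atoms determine the other labels monotonically, and decide them all if $\MM$ is two-valued. Completeness at the atoms says that $\Phi_P(\MM)=\MM$. So a countable program has a countable AAF that satisfies Definition~\ref{d:rep}, except possibly for the semi-stable clause.
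\end{rmk}

In that AAF, whether an argument $V$ is undecided can depend on the values of the decided atoms, which distorts the minimisation. We will instead perform the whole computation with arguments that are decided in every preferred labelling. Let $\Lit$ be the set of literals over $\HB_P$. For each $\ell\in\Lit$, an argument $x_\ell$ will be $\inn$ when $\ell$ holds, and $\out$ when $\ell$ holds in no partial stable model extending the current one. In a regular model, one of these is always the case. The second case is described by a monotone operator:
\[
\Theta(Z)=\{\ell\in\Lit\mid\text{every partial stable model containing $\ell$ contains some $\ell'$ with $\bar{\ell'}\in Z$}\}.
\]

A \emph{circuit} is a well-founded directed graph with an input node $x_\ell$ for each $\ell\in\Lit$. Its other nodes are $\wedge$-gates and $\vee$-gates with any number of predecessors, possibly none. For $Z\subseteq\Lit$, let $g(Z)\in\{0,1\}$ be the value of node $g$ when exactly the inputs $x_\ell$ with $\ell\in Z$ are $1$. A \emph{circuit for $P$} has gates $\varphi_\ell$ and $\theta_\ell$ such that, for all $Z\subseteq\Lit$,
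\[
\varphi_\ell(Z)=1\iff\ell\in\Phi_P(Z),\qquad \theta_\ell(Z)=1\iff\ell\in\Theta(Z).
\]

\begin{lem}\label{l:circuit}
Every NLP $P$ has a circuit. It can be chosen finite if $P$ is finite, with at most $2^{|P|}$ nodes if $P$ is infinite, and with at most $\aleph_1$ nodes if $P$ is countable.
\end{lem}

The last bound is a monotone form of the classical Lusin--Sierpi\'nski decomposition of a coanalytic set into $\aleph_1$ Borel sets.

\begin{mdef}\label{d:dung}
Fix a circuit as in Lemma~\ref{l:circuit}. The AAF $\mathfrak D_P$ has arguments $g,g^\circ$ for each node $g$, an argument $w_\ell$ for each literal $\ell$, and arguments $c,d_c$ for each atom $c$. Its attacks are as follows.
\begin{enumerate}
\item If $g$ is an input or a $\wedge$-gate, $g$ attacks $g^\circ$. If $g$ is a $\vee$-gate, $g^\circ$ attacks $g$. For each predecessor $f$ of a $\wedge$-gate $g$, $f^\circ$ attacks $g$. For each predecessor $f$ of a $\vee$-gate $g$, $f$ attacks $g^\circ$.
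\item The attackers of $w_\ell$ are $w_\ell$, $\varphi_\ell$ and $\theta_\ell$. The attackers of $x_\ell$ are $w_\ell$ and $\theta_\ell$.
\item The attackers of $d_c$ are $d_c$, $x_c$ and $x_{\neg c}$. The attackers of $c$ are $d_c$ and $x_{\neg c}$.
\end{enumerate}
\end{mdef}

\begin{theo}\label{t:dung}
For every NLP $P$, the AAF $\mathfrak D_P$ represents $P$. It is finite if $P$ is finite, has at most $2^{|P|}$ arguments if $P$ is infinite, and has at most $\aleph_1$ arguments if $P$ is countable.
\end{theo}

\section{On the Expressiveness of Countable SETAFs}\label{s:lower}

For countable programs, Theorem~\ref{t:finite} keeps the framework countable, while Theorem~\ref{t:dung} keeps the attacks small. We now show that these advantages cannot always be combined.

Fix a sequence $\mathbf k=(k_n)_{n\in\omega}$ of integers $k_n\ge2$. The \emph{variables} are the pairs $(n,j)$ with $1\le j\le k_n$, and those with first component $n$ form \emph{block} $n$. The \emph{roots} are the tuples $(i,*)$ and $(i,v,c)$, where $i,c\in\{0,1\}$ and $v$ is a variable. Such a root has \emph{side} $i$ and \emph{slot} $*$ or $v$, respectively.

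A \emph{node} is a pair $s=(\rho,\nu)$, where $\rho$ is a root and $\nu\in\omega^{<\omega}$. It lies \emph{above} $\rho$ and has the side and slot of $\rho$. Its length $|s|$ and its entries, numbered from $0$, are those of $\nu$. We identify $(\rho,\emptyset)$ with $\rho$ and call the other nodes \emph{proper}. Nodes above the same root are ordered by the prefix relation. Nodes above different roots are incomparable.

\begin{mdef}\label{d:program}
The atomic program $P_{\mathbf k}$ has the following rules, where $s$ and $t$ range over proper nodes:
\[
\begin{array}{ll}
e_s\leftarrow\naf e'_s\qquad e'_s\leftarrow\naf e_s\\
\sigma_0\leftarrow\naf\sigma_1\qquad\sigma_1\leftarrow\naf\sigma_0\\
\mu_s\leftarrow\naf\mu_s\qquad\mu_s\leftarrow\naf e'_s\\
\mu'_s\leftarrow\naf\mu'_s\qquad\mu'_s\leftarrow\naf e_s\\
r_s\leftarrow\naf e_s\qquad r_s\leftarrow\naf\sigma_i&\text{$s$ of side $i$}\\
o_s\leftarrow\naf o_t,\naf r_t&\text{$s,t$ incomparable, of the same slot, $|t|>|s|$}\\
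u_n\leftarrow\naf u_n\qquad u_n\leftarrow\naf o_t&\text{$t$ of slot $*$, $|t|=n+1$, last entry odd}\\
b_v\leftarrow\naf o_t&\text{$t$ above $(0,v,1)$ or $(1,v,1)$}\\
a\leftarrow\naf b_{(n,1)},\dots,\naf b_{(n,k_n)}\quad&n\in\omega.
\end{array}
\]
\end{mdef}

The atoms $e_s$ choose a forest, and the atoms $\sigma_i$ choose a side. The atoms $\mu_s,\mu'_s$ record the forest in the set of decided atoms, so that models with different forests do not compete for $L$-stability. The atom $r_s$ rules out $s$ if it is outside the forest or on the wrong side. For the forests we use, each slot either stays undefined or selects an infinite branch, with $o_s$ meaning that $s$ is off that branch. The branch in slot $*$ determines which $u_n$ are decided. A branch in slot $v$ gives a value to $b_v$.

\begin{theo}\label{t:lower}
If a SETAF with countably many arguments represents $P_{\mathbf k}$, then it has an argument $g$ such that, for infinitely many $n$, some attack on $g$ has size at least $k_n$.
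\end{theo}

The proof has two parts. In a countable representation, all labels are Borel functions of the model, and such functions cannot detect which infinite branches exist besides the selected ones. The framework must therefore behave as if each model might have just one competitor for $L$-stability. On a large family of models, this forces the undecided arguments to depend only on which atoms are undefined. The second part shows, by a pigeonhole argument, that small attacks with this property cannot simulate the rules for $a$.

Together with the upper bounds, this gives our main result.

\begin{theo}\label{t:main}
Let $k\ge2$ and $j\ge1$ be integers. Let $\kappa(k,j)$ be the least cardinal such that every countable NLP of width at most $k$ is represented by a SETAF with at most $\kappa(k,j)$ arguments and attacks of size at most $j$. Then
\[
\kappa(k,j)=\begin{cases}\aleph_0&\text{if }j\ge k,\\ \aleph_1&\text{if }j<k.\end{cases}
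\]
Moreover, there is a countable atomic NLP that requires $\aleph_1$ arguments under every finite bound on the size of attacks.
\end{theo}

\begin{cor}\label{c:fo}
There is a finite normal program with variables and function symbols whose ground instantiation is represented by a countable SETAF with attacks of size at most $2$, and by an AAF with $\aleph_1$ arguments, but by no countable AAF.
\end{cor}

\section{Conclusion and Future Works}\label{s:concl}

The translation of NLPs into SETAFs preserves all five semantics for programs of any cardinality, and auxiliary arguments allow the same equivalence with Dung frameworks. For countable programs, collective attacks nevertheless have an exact role. In the worst case, any bound on attacks below the width of the program raises the number of arguments from $\aleph_0$ to $\aleph_1$. By Remark~\ref{r:four}, this cost disappears if $L$-stable models need not match semi-stable labellings.

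Two questions remain open. Our lower bound uses the one-to-one correspondence, and we do not know whether countable AAFs suffice when a model may correspond to several labellings. We also do not know the optimal number of arguments for uncountable programs, where Theorem~\ref{t:dung} gives only the upper bound $2^{|P|}$.

\appendix
\section{Proofs of Theorems}\label{s:proofs}

The subsets of a countable set carry the product topology. Besides the Baire category theorem, we use these facts about Polish spaces \citep[Sections 8, 13 and 15]{kechris}.
\begin{enumerate}
\item[(F1)] A nonempty Borel set is a continuous image of $\omega^\omega$.
\item[(F2)] (Lusin--Souslin) If a continuous map is injective on a Borel set, the image of that set is Borel.
\item[(F3)] A Borel set differs from an open set by a meagre set. In particular, a nonmeagre Borel set is comeagre in some nonempty basic open set.
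\item[(F4)] (Kuratowski--Ulam) A Borel subset of $Y\times W$ is comeagre iff its section at $y$ is comeagre for comeagrely many $y\in Y$. The same holds with the factors exchanged.
\end{enumerate}

\subsection{Theorems and Proofs from Sections \ref{s:prelim} and \ref{s:setaf}}

\begin{proof}[Proof of Lemma~\ref{l:fix}]
Both operators are monotone and preserve consistency.

(i) Iterate $\Phi$ from $Z$, taking unions at limit ordinals. The sequence is increasing, consists of consistent sets, and stays inside every such $R$. Its eventual value is $Z^*$.

(ii) The union of a chain of consistent fixed points satisfies the hypothesis of (i), so the chain has an upper bound. Apply Zorn's lemma.

(iii) The least consistent fixed point is $\emptyset^*$. The negative literals of $\Phi(Z)$ depend only, and monotonically, on the positive literals of $Z$. So for fixed points, inclusion of the positive parts is equivalent to inclusion.
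\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:crit}]
The bijection is an order isomorphism, which settles the grounded and preferred cases by Lemma~\ref{l:fix}(iii). For preferred $\LL$, each of the sets $\undec(\LL)$ and $\undec(\LI(\LL))$ is obtained from the other by a fixed monotone operation that preserves $\emptyset$. Hence the bijection preserves and reflects emptiness and inclusion of these sets.

Stable labellings are preferred. By Lemma~\ref{l:fix}(ii), the semi-stable labellings are exactly the preferred labellings whose undecided set is minimal among preferred labellings. The same holds for models. The other two cases follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:same}]
Let $c\in\ar_P$. If every set in a nonempty chain meets a finite set $V$, so does the intersection of the chain. By Zorn's lemma, a set $X\subseteq\ar_P$ therefore contains an attack on $c$ iff it meets every $V\in\Vul(c)$. Attacks are nonempty because $\Vul(c)\neq\emptyset$.

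Let $\LL$ be a labelling and $\LI(\LL)=\langle T,F\rangle$. Taking $X=\inn(\LL)=T$ shows that $\neg c\in\Phi_{\af_P}(\LL)$ iff every $V\in\Vul(c)$ meets $T$. Taking $X=\ar_P\setminus\out(\LL)=\HB_P\setminus F$ shows that $c\in\Phi_{\af_P}(\LL)$ iff some $V\in\Vul(c)$ lies in $F$. Atoms outside $\ar_P$ are false in every value of $\Phi_P$. Thus
\[
\LI(\Phi_{\af_P}(\LL))=\Phi_P(\LI(\LL)).
\]
The map $\LI$ is an order embedding of the labellings, and its range contains all partial stable models. So it is an order isomorphism between the consistent fixed points. Apply Lemma~\ref{l:crit} with $\pi$ the identity on $\ar_P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:finite}]
Completeness at $\top$ and at the atoms says that $\top$ is $\inn$ and that $c$ and $c^\circ$ have opposite labels, $\undec$ being its own opposite. Such labellings correspond to the interpretations $\langle T,F\rangle$ by an order isomorphism. Completeness at $c^\circ$ then says that $c\in T$ iff some minimal $V\in\Vul(c)$ lies in $F$, and that $c\in F$ iff every minimal $V\in\Vul(c)$ meets $T$. As vulnerability sets are finite, this is the fixed point equation of $\Phi_P$. Apply Lemma~\ref{l:crit} with $\pi(c)=\pi(c^\circ)=c$. The bounds are immediate.
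\end{proof}

\subsection{Theorems and Proofs from Section \ref{s:aaf}}

\begin{proof}[Proof of Lemma~\ref{l:circuit}]
With $\MM$ ranging over partial stable models, put
\[
\varphi_c=\bigvee_{V\in\Vul(c)}\bigwedge_{b\in V}x_{\neg b},\qquad
\varphi_{\neg c}=\bigwedge_{V\in\Vul(c)}\bigvee_{b\in V}x_b,\qquad
\theta_\ell=\bigwedge_{\MM\ni\ell}\ \bigvee_{\ell'\in\MM}x_{\bar{\ell'}} .
\]
This proves the first two bounds.

Let $P$ be countable. The $\varphi_\ell$ use countably many gates, so only the $\theta_\ell$ need to be replaced. The partial stable models containing $\ell$ form a Borel subset of $2^{\Lit}$. If it is empty, $\theta_\ell$ is the empty conjunction. Otherwise, by (F1), it is the range of a continuous map $\chi$ on $\omega^\omega$. For $\nu\in\omega^{<\omega}$, let $C_\nu=\bigcap\{\chi(f)\mid f\text{ extends }\nu\}$. By continuity, $\chi(f)=\bigcup_nC_{f\restriction n}$. For $\xi<\omega_1$, define
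\[
G_{\nu,\xi}=\bigvee_{\ell'\in C_\nu}x_{\bar{\ell'}}\ \vee\ \bigwedge_{n\in\omega}\ \bigvee_{\xi'<\xi}G_{\nu^\frown n,\,\xi'},
\qquad\quad
\theta_\ell=\bigvee_{\xi<\omega_1}G_{\emptyset,\xi}.
\]
These are $\aleph_1$ gates, and the graph is well-founded.

Fix $Z\subseteq\Lit$, and say that a set of literals \emph{clashes} if it contains the complement of a member of $Z$. By induction on $\xi$, if $G_{\nu,\xi}(Z)=1$, then $\chi(f)$ clashes for every $f$ extending $\nu$. So $\theta_\ell(Z)=1$ implies $\ell\in\Theta(Z)$.

Conversely, suppose $G_{\nu,\xi}(Z)=0$ for all $\xi<\omega_1$. Then $C_\nu$ does not clash. Moreover, some $\nu^\frown n$ satisfies the same supposition, because countably many countable ordinals have a countable strict upper bound. If $\theta_\ell(Z)=0$, we thus obtain $f$ such that no $C_{f\restriction n}$ clashes. The model $\chi(f)$ shows that $\ell\notin\Theta(Z)$.
\end{proof}

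\begin{proof}[Proof of Theorem~\ref{t:dung}]
The size bounds follow from Lemma~\ref{l:circuit}.

\emph{Step 1: the complete labellings.} A labelling of the arguments $x_\ell$ is given by sets $I\subseteq J\subseteq\Lit$, where $I=\{\ell\mid x_\ell\text{ is }\inn\}$ and $J=\{\ell\mid x_\ell\text{ is not }\out\}$. It has exactly one extension that satisfies the completeness conditions at all other arguments:
\begin{itemize}
\item By well-founded induction, a node $g$ is $\inn$ iff $g(I)=1$ and $\out$ iff $g(J)=0$. The argument $g^\circ$ has the opposite label.
\item The argument $w_\ell$ is $\out$ if $\ell\in\Phi_P(I)\cup\Theta(I)$, and $\undec$ otherwise.
\item The argument $d_c$ is $\out$ if $c\in I$ or $\neg c\in I$, and $\undec$ otherwise.
\item The argument $c$ is $\out$ iff $\neg c\in I$. It is $\inn$ iff $\neg c\notin J$ and $c\in I$.
\end{itemize}
This extension grows when $I$ grows and $J$ shrinks. Since $\Theta(I)\subseteq\Theta(J)$, completeness at the arguments $x_\ell$ amounts to
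\begin{equation}\label{e:IJ}
J=\Lit\setminus\Theta(I),\qquad I=\Phi_P(I)\setminus\Theta(J).
\end{equation}

\emph{Step 2: each model gives a solution.} The definition of $\Theta$ gives
\begin{equation}\label{e:comp}
\ell\in Z\ \Longrightarrow\ \bar\ell\in\Theta(Z).
\end{equation}
Let $\MM$ be a partial stable model and $J_\MM=\Lit\setminus\Theta(\MM)$. As $\MM$ is consistent, it witnesses that none of its members is in $\Theta(\MM)$. So $\MM\subseteq J_\MM$. By \eqref{e:comp}, no member of $\MM$ has its complement in $J_\MM$. Using $\MM$ as a witness again, we get
\begin{equation}\label{e:disj}
\MM\cap\Theta(J_\MM)=\emptyset .
\end{equation}
Hence $(\MM,J_\MM)$ solves \eqref{e:IJ}. By \eqref{e:comp} and Step 1, the resulting labelling agrees with $\MM$ on the atoms.

\emph{Step 3: there are no other solutions.} Let $I\subseteq J$ solve \eqref{e:IJ}. If $\ell\in I$, then $\bar\ell\notin J$ by \eqref{e:comp}, so $I$ is consistent. Also $I\subseteq\Phi_P(I)$. Let $\MM=I^*$ be given by Lemma~\ref{l:fix}(i).

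We claim that $\Theta(I)=\Theta(\MM)$. One inclusion is monotonicity. For the other, let $\ell\notin\Theta(I)$. Then some partial stable model $\mathcal N\ni\ell$ has a consistent union with $I$. Since $\mathcal N\cup I\subseteq\Phi_P(\mathcal N\cup I)$, this union extends to a partial stable model. That model contains $\ell$ and $I^*=\MM$, so $\ell\notin\Theta(\MM)$.

It follows that $J=J_\MM$. By \eqref{e:disj}, the set $\Phi_P(I)\subseteq\MM$ is disjoint from $\Theta(J)$. So \eqref{e:IJ} gives $I=\Phi_P(I)$, and $I=\MM$.

\emph{Step 4: the semantics.} We have shown that $\LI$ is a bijection. Its inverse preserves inclusion, since $\MM\subseteq\MM'$ implies $J_\MM\supseteq J_{\MM'}$. In particular, the model $\MM$ of a preferred labelling is regular. For such $\MM$, let $\ell\in J_\MM$. Some partial stable model containing $\ell$ has a consistent union with $\MM$. This union extends to a partial stable model, which equals $\MM$ by maximality. So $J_\MM=\MM$.

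Thus $I=J$, and every $g$ and $g^\circ$ is decided. Every $w_\ell$ is $\out$, because $\Phi_P(\MM)\cup\Theta(\MM)=\Lit$. The undecided arguments are exactly $c$ and $d_c$ for $c\in\undec(\MM)$. Apply Lemma~\ref{l:crit} with $\pi(c)=\pi(d_c)=c$.
\end{proof}

\subsection{Theorems and Proofs from Section \ref{s:lower}}

Suppose that Theorem~\ref{t:lower} fails. Until the end of its proof, fix a countable SETAF $\af$ that represents $P_{\mathbf k}$ and satisfies
\begin{equation}\label{e:small}
\text{for each argument $g$ and all large enough $n$, every attack on $g$ has size less than $k_n$.}
\end{equation}
In particular, all attacks are finite, and there are countably many of them.

\subsubsection*{Interpretations and Borel ranks}

A \emph{configuration} is a partial map $z$ from variables to $\{0,1\}$. Configurations form a product of three-element discrete spaces. A \emph{view} is a pair $(E,H)$ of sets of proper nodes, and $\mathcal V$ is the space of views. For a side $i$, a configuration $z$ and a view $(E,H)$, define the interpretation $\MM(i,z,E,H)$ as follows.
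\begin{itemize}
\item $\sigma_i$ is true and $\sigma_{1-i}$ is false.
\item If $s\in E$, then $e_s,\mu_s$ are true, $e'_s$ is false and $\mu'_s$ is undefined. If $s\notin E$, the primed and unprimed atoms exchange roles.
\item $r_s$ is false if $s\in E$ and $s$ has side $i$, and true otherwise.
\item If the slot of $s$ is in $\{*\}\cup\dom z$, then $o_s$ is false for $s\in H$ and true for $s\notin H$. In the other slots, $o_s$ is undefined.
\item $u_n$ is true if $H$ has a node of slot $*$ and length $n+1$ with odd last entry, and undefined otherwise.
\item $b_v$ is true if $z(v)=1$, false if $z(v)=0$, and undefined if $v\notin\dom z$.
\item $a$ is true if $z$ is $0$ on a whole block, and false if $z$ takes the value $1$ in every block. Otherwise $a$ is undefined, and we call $z$ \emph{neutral}.
\end{itemize}
This interpretation is a Borel function of $(i,z,E,H)$.

The complete labellings of $\af$ form a Borel set, on which the continuous map $\LI$ is injective. By (F2), for each argument $g$ and label $\tau$, the set
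\[
S_{g,\tau}=\{\LI(\LL)\mid\LL\text{ complete},\ \LL(g)=\tau\}
\]
is Borel. Put $B(i,z,g,\tau)=\{(E,H)\mid\MM(i,z,E,H)\in S_{g,\tau}\}$.

Give \emph{rank} $1$ to $\emptyset$, to $\mathcal V$, and to the sets $\{(E,H)\mid s\in E\}$ and $\{(E,H)\mid s\in H\}$. The rank of any other Borel subset of $\mathcal V$ is the least $\beta>1$ such that it is the complement of a countable union of sets of rank less than $\beta$. Consider the subsets of $\{\text{configurations}\}\times\mathcal V$ whose sections at all $z$ have ranks bounded by one countable ordinal. They form a $\sigma$-algebra containing the coordinate conditions, so they include all Borel sets. As there are countably many triples $(i,g,\tau)$, we can \emph{fix a countable ordinal $\alpha\ge1$ that bounds the ranks of all sets $B(i,z,g,\tau)$}. Put $\lambda=\omega\alpha+\omega$.

\subsubsection*{Tagged forests}

A \emph{tag} is an ordinal at most $\lambda$, or the symbol $\infty$, which is larger than all ordinals. A \emph{type} is a pair $(Q,\Delta)$, where $Q$ is a set of roots containing $(0,*)$ and $(1,*)$, and $\Delta\subseteq\omega$. A \emph{condition} of this type is a map $p$ from a finite prefix-closed set of nodes, containing $(0,*)$ and $(1,*)$, to tags, such that:
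\begin{enumerate}
\item[(C1)] a root has tag $\infty$ if it is in $Q$, and tag $\lambda$ otherwise;
\item[(C2)] if $t$ is a child of $s$ and $p(s)\ne\infty$, then $p(t)<p(s)$ or $p(t)=0$;
\item[(C3)] each node has at most one child tagged $\infty$;
\item[(C4)] if two nodes of length $n+1$, one above $(0,*)$ and one above $(1,*)$, are tagged $\infty$, their last entries differ in parity iff $n\in\Delta$.
\end{enumerate}
The nodes tagged $\infty$ above a root thus form a chain starting at that root, its \emph{stem}. A \emph{world} of this type is a tagging $h$ of all nodes that satisfies (C1)--(C4) and also:
\begin{enumerate}
\item[(W1)] each node tagged $\infty$ has a child tagged $\infty$;
\item[(W2)] for each root and each $N\ge1$, some node above that root has nonzero tag, length at least $N$, and first entry at least $N$.
\end{enumerate}
The worlds of one type form a $G_\delta$ subset of a countable product of countable discrete spaces, and hence a Polish space. The sets $[p]$ of worlds extending a condition $p$ form a base.

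Each $[p]$ is nonempty. To see this, tag the remaining roots by (C1). Prolong each stem forever through unused children, choosing parities as (C4) requires. Above each root and for each $N\geq 1$, add a chain tagged $N,N-1,\dots,1$ that starts at an unused child with entry at least $N$. Tag everything else $0$. There are infinitely many choices at each step, so we can also ensure that any one given proper node outside $\dom p$ receives tag $0$.

Let $h$ be a world of type $(Q,\Delta)$, and let $E_h$ be its set of proper nodes with nonzero tag. By (C2), the proper nodes that are prefixes of members of $E_h$ are in $E_h$. Since ordinals cannot decrease forever, the infinite branches of $E_h$ are exactly the stems $f_\rho$ of the roots $\rho\in Q$. Put
\[
X(i,z)=\{(i,*)\}\cup\{(i,v,z(v))\mid v\in\dom z\}.
\]
If $X(i,z)\subseteq Q$, the \emph{$(i,z)$-view} of $h$ is $(E_h,H)$, where $H$ consists of the proper nodes on the stems $f_\rho$ with $\rho\in X(i,z)$. In that case we write $\MM_h(i,z)=\MM(i,z,E_h,H)$. This interpretation grows with $z$.

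\begin{lem}\label{l:models}
Let $h$ be a world of type $(Q,\Delta)$. Consider the partial stable models of $P_{\mathbf k}$ that make $e_s$ true for $s\in E_h$ and false for $s\notin E_h$, and that decide $\sigma_0$ and all $o_s$ of slot $*$. They are exactly the interpretations $\MM_h(i,z)$ with $X(i,z)\subseteq Q$.
\end{lem}

\begin{proof}
In an atomic program, the fixed point equations say that an atom is true iff one of its bodies is true, and false iff all its bodies are false. In particular, an atom $c$ with the rule $c\leftarrow\naf c$ is true if another of its bodies is true, and undefined otherwise.

Fix the values of the $e_s$, and the side $i$ for which $\sigma_i$ is true. The equations force the listed values of $\sigma_{1-i},e'_s,\mu_s,\mu'_s,r_s$. Call $t$ \emph{usable} if $t\in E_h$ and $t$ has side $i$. A \emph{rival} of $s$ is a usable node of the same slot that is longer than $s$ and incomparable with it. The equations for $o_s$ say that $o_s$ is true iff $o_t$ is false for some rival $t$, and false iff $o_t$ is true for all rivals $t$. By (W2), each proper node has arbitrarily long rivals.

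Fix a slot. Leaving all its atoms $o_s$ undefined solves these equations. So does choosing a root $\rho\in Q$ of this slot and of side $i$, and making $o_s$ false on $f_\rho$ and true elsewhere.

There are no other solutions. Indeed, if some $o_s$ of the slot is decided, then some is false. Suppose $o_s$ is false. Its rivals have true atoms, and each of them has a rival with a false atom. So there are arbitrarily long usable $t$ with $o_t$ false. Each such $t$ longer than $s$ extends $s$, as it cannot be a rival of $s$. Hence any two nodes with false atoms have a common usable extension with a false atom. These nodes therefore lie, cofinally, on one infinite branch of usable nodes, which is some $f_\rho$ of side $i$. The equations now make $o_s$ true off this branch, and consequently false on it.

So the solutions in which slot $*$ is decided correspond to the configurations $z$ with $X(i,z)\subseteq Q$. The remaining equations hold exactly for the listed values of $u_n$, $b_v$ and $a$.
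\end{proof}

Let $\LL_h(i,z)$ be the unique complete labelling whose model is $\MM_h(i,z)$. Then $\LL_h(i,z)(g)=\tau$ iff the $(i,z)$-view of $h$ lies in $B(i,z,g,\tau)$.

\subsubsection*{Retagging}

The next lemma adapts the retagging lemma of \citet{steel} to our conditions. See \citet{lutz} for an exposition of the method in terms of Borel sets.

Fix $(i,z)$, put $X=X(i,z)$, and consider only types with $X\subseteq Q$. A condition is \emph{$i$-led} if its stem above $(i,*)$ is at least as long as its stem above $(1-i,*)$. Such conditions still give a base. Write $p\Vdash B$ if the $(i,z)$-view of $h$ lies in $B$ for comeagrely many $h\in[p]$. For conditions $p,p'$ of possibly different types, write $p\approx_\beta p'$ if
\begin{itemize}
\item they have the same domain and the same stems above the roots in $X$, and
\item $\min(p(s),\omega\beta)=\min(p'(s),\omega\beta)$ for all $s$ in the domain.
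\end{itemize}

\begin{lem}\label{l:retag}
Let $1\le\beta\le\alpha$, let $p\approx_\beta p'$ be $i$-led, and let $B$ have rank at most $\beta$. Then $p\Vdash B$ iff $p'\Vdash B$.
\end{lem}

\begin{proof}
We use induction on $\beta$. A set of rank $1$ defines a clopen set of worlds, so $p$ forces it iff it holds throughout $[p]$. Any proper node outside $\dom p$ can be tagged $0$. Hence $p$ forces $s\in E$ iff $s\in\dom p$ and $p(s)\ne0$. Likewise, $p$ forces $s\in H$ iff $s$ is on a stem of $p$ above $X$. Both properties are invariant under $\approx_\beta$.

Now let $B$ be the complement of $\bigcup_nB_n$, where each $B_n$ has rank less than $\beta$. Suppose $p'\nVdash B$. By (F3), some $i$-led $q'\supseteq p'$ forces some $B_n$, of rank $\gamma<\beta$. We construct an $i$-led $q\supseteq p$, of the type of $p$, with $q\approx_\gamma q'$. By induction $q\Vdash B_n$, so $p\nVdash B$. The lemma then follows by symmetry.

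Let $K=\{s\in\dom q'\mid q'(s)\ge\omega\gamma\}$. By (C2), $K$ is prefix-closed. For $s\in K$, put
\[
\hgt(s)=\max\{|t|-|s|\mid t\in K,\ t\text{ extends or equals }s\}.
\]
By (C2) again, $q'(s)\ge\omega\gamma+\hgt(s)$. Call the nodes of $\dom q'\setminus\dom p$ \emph{new}. Let $q$ agree with $p$ on $\dom p$, and tag new roots by (C1). For a new proper node $s$, put
\[
q(s)=\begin{cases}
q'(s)&\text{if $s\notin K$, or $s$ is on a stem of $q'$ above $X$},\\
\omega\gamma+\hgt(s)&\text{otherwise.}
\end{cases}
\]
The requirements for $q\approx_\gamma q'$ hold by construction. New proper nodes are tagged $\infty$ only on the stems of $q'$ above $X$, which gives (C3). The stem above $(1-i,*)$ is that of $p$, and $p$ is $i$-led. So $q$ is $i$-led and has no new instance of (C4).

It remains to check (C2) for a new child $t$ of a node $s$ with $q(s)\ne\infty$. First let $t\notin K$. If $s\notin K$, both tags are those of $q'$. If $s\in K$, then $q(t)<\omega\gamma\le q(s)$.

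Now let $t\in K$. Then $t$ is not on a stem above $X$, since otherwise $q(s)=\infty$. So $q(t)=\omega\gamma+\hgt(t)<\omega\gamma+\hgt(s)$, and it suffices to show $q(s)\ge\omega\gamma+\hgt(s)$. If $s$ is new and proper, equality holds. If $q(s)\ge\omega\beta$, which covers all roots, use $\omega\beta\ge\omega\gamma+\omega$. In the remaining case $s\in\dom p$ and $p(s)<\omega\beta$, so $q(s)=p'(s)=q'(s)\ge\omega\gamma+\hgt(s)$.
\end{proof}

Let $W$ be the space of worlds of the type in which $Q$ contains all roots and $\Delta=\emptyset$. For $h\in W$, every $\LL_h(i,z)$ is defined. Retagging lets us pass from $W$ to worlds with very few models.

\begin{lem}\label{l:transfer}
Suppose that the equations $\LL_h(i,z)(g)=\tau$ and $\LL_h(i',z')(g)=\tau'$ hold together for a nonmeagre set of $h\in W$. Put
\[
Q=X(i,z)\cup X(i',z')\cup\{(0,*),(1,*)\}.
\]
Then, for some $N$, both equations hold in a world of type $(Q,\{N\})$ in which entry $N$ of $f_{(i,*)}$ is even.
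\end{lem}

\begin{proof}
By (F3), both equations hold comeagrely in some $[p]\subseteq W$. Extending $p$, we may assume that its stems above $(0,*)$ and $(1,*)$ both end at length $N$.

Define $p'$ by changing $p$ only at and above the roots outside $Q$. Give these roots the tag $\lambda$. Give each proper node $s$ above them with $p(s)\ge\omega\alpha$ the tag $\omega\alpha+\hgt(s)$, where height is computed in $\{s\mid p(s)\ge\omega\alpha\}$. Then $p'$ is a condition of type $(Q,\{N\})$, since (C4) concerns only $n<N$.

Both conditions are $0$-led and $1$-led, and $p\approx_\alpha p'$ holds for $(i,z)$ as well as for $(i',z')$. Apply Lemma~\ref{l:retag} to $B(i,z,g,\tau)$ and to $B(i',z',g,\tau')$. Both equations then hold comeagrely in $[p']$. The parity requirement defines a nonempty open subset of $[p']$, so some world meets all three demands.
\end{proof}

\begin{lem}\label{l:generic}
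For all configurations $z,z'$, the following hold for comeagrely many $h\in W$:
\begin{enumerate}
\item[(a)] if $z\subseteq z'$, then $\LL_h(0,z)\subseteq\LL_h(0,z')$;
\item[(b)] if $z,z'$ are neutral and $\dom z=\dom z'$, then $\undec(\LL_h(0,z))=\undec(\LL_h(0,z'))$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose this fails. As $\af$ is countable, the hypothesis of Lemma~\ref{l:transfer} holds with $i=i'=0$ for some $g$, some $\tau\ne\undec$ and some $\tau'\ne\tau$. Let $h$ be the world it provides. Extend $\LL_h(0,z)$ to a preferred labelling $\LL^*$. Its model is regular and contains $\MM_h(0,z)$. By Lemma~\ref{l:models} and the choice of $Q$, this model is $\MM_h(0,z'')$ for some $z''\subseteq z'$. By maximality it equals $\MM_h(0,z')$. Injectivity gives $\LL^*=\LL_h(0,z')$, so $\tau'=\tau$, a contradiction.

(b) Let $z,z'$ be neutral with the same domain. We show that for each side $i$ and comeagrely many $h\in W$,
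\begin{equation}\label{e:sides}
\undec(\LL_h(1-i,z'))\subseteq\undec(\LL_h(i,z)).
\end{equation}
Otherwise Lemma~\ref{l:transfer} applies with $i'=1-i$, some $g$, some $\tau\ne\undec$, and $\tau'=\undec$. Let $h$ be the resulting world of type $(Q,\{N\})$. The models $\MM=\MM_h(i,z)$ and $\MM'=\MM_h(1-i,z')$ decide the same atoms, except that $u_N$ is decided only in $\MM'$. So $\MM$ is not $L$-stable, and $\LL_h(i,z)$ is not semi-stable. Take a complete labelling $\LL^*$ with $\undec(\LL^*)\subsetneq\undec(\LL_h(i,z))$.

The model of $\LL^*$ decides every atom that $\MM$ decides. Because of the atoms $\mu_s,\mu'_s$, it agrees with $\MM$ on all $e_s$. By Lemma~\ref{l:models}, it is $\MM_h(i'',z'')$ with $X(i'',z'')\subseteq Q$ and $\dom z''\supseteq\dom z$. By the choice of $Q$, it is $\MM$ or $\MM'$. Injectivity excludes $\MM$ and gives $\LL^*=\LL_h(1-i,z')$. So $g$ is undecided in $\LL^*$ but decided in $\LL_h(i,z)$, a contradiction.

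Two applications of \eqref{e:sides} give, for comeagrely many $h$,
\[
\undec(\LL_h(0,z'))\subseteq\undec(\LL_h(1,z))\subseteq\undec(\LL_h(0,z)).
\]
Exchanging $z$ and $z'$ completes the proof.
\end{proof}

\subsubsection*{The size of attacks}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We use the following partial assignments to block $n$. The assignment $\varepsilon_{n,j}$ gives the value $1$ to $(n,j)$ and is undefined elsewhere. The assignments $\eta_n$ and $\zeta_n$ have domain $\{(n,j)\mid j<k_n\}$ and are constantly $1$ and $0$, respectively. Let
\[
Y=\prod_{n\in\omega}\{\varepsilon_{n,1},\dots,\varepsilon_{n,k_n},\eta_n\},
\]
viewed as a compact space of configurations. Write $z[n:\delta]$ for $z$ with block $n$ replaced by $\delta$, and $z{\restriction}n$ for the restriction of $z$ to the blocks below $n$.

\emph{Step 1: choosing a world.} For $y\in Y$, let $\mathcal Z(y)$ consist of the configurations that have finite domain or differ from $y$ in finitely many blocks. These are the values at $y$ of a fixed countable family of continuous maps. Consider the set of $(y,h)\in Y\times W$ such that (a) and (b) of Lemma~\ref{l:generic} hold for all $z,z'\in\mathcal Z(y)$. It is Borel, and its section at every $y$ is comeagre. By (F4), we can fix $h\in W$ whose section $Y_0\subseteq Y$ is comeagre. Write $\LL_z$ for $\LL_h(0,z)$. This is a Borel function of $z$.

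\emph{Step 2: choosing a configuration.} For $y\in Y$ and an argument $g$, define
\begin{align*}
R(y)&=\{\ell\in\LL_y\mid\ell\in\LL_{y[m:\zeta_m]}\text{ for all large enough }m\},\\
D_g&=\{y\in Y\mid g\in\Phi_\af(R(y))\}.
\end{align*}
Each $D_g$ is Borel, so it differs from an open set $O_g$ by a meagre set. Permuting the values of one coordinate is a homeomorphism of $Y$, and there are countably many such maps. So for comeagrely many $y$, neither $y$ nor any point of $Y$ that differs from it in one block lies in any $D_g\mathbin{\triangle}O_g$. Choose such a $y\in Y_0$ whose $m$-th block is $\eta_m$ for infinitely many $m$, which is also a comeagre requirement. Since $O_g$ is open,
\begin{equation}\label{e:stable}
y\in D_g\ \Longrightarrow\ y[n:\varepsilon_{n,j}]\in D_g\text{ for all large enough $n$ and all $j\le k_n$}.
\end{equation}
Below, (a) and (b) are applied only to members of $\mathcal Z(y)$.

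\emph{Step 3: $\Phi_\af(R(y))\subseteq R(y)$.} As $R(y)\subseteq\LL_y$, we have $\Phi_\af(R(y))\subseteq\LL_y$. It remains to show that each literal of $\Phi_\af(R(y))$ lies in $\LL_{y[n:\zeta_n]}$ for all large $n$.

If $\neg g\in\Phi_\af(R(y))$, some attack on $g$ is contained in $R(y)$. Being finite, it is contained in $\LL_{y[n:\zeta_n]}$ for all large $n$. These labellings then contain $\neg g$.

Now let $g\in\Phi_\af(R(y))$, that is, $y\in D_g$. Take any $n$ large enough for both \eqref{e:small} and \eqref{e:stable}, and put $y_j=y[n:\varepsilon_{n,j}]$. Let $\BB$ be any attack on $g$. For each $j\le k_n$ we have $y_j\in D_g$, so the negation of some member of $\BB$ lies in $R(y_j)$. Since $|\BB|<k_n$, there are $j<j'$ and $c\in\BB$ with
\[
\neg c\in R(y_j)\cap R(y_{j'}).
\]
Choose $m\ne n$ such that block $m$ of $y$ is $\eta_m$ and $\neg c\in\LL_{y_j[m:\zeta_m]}$. Let $z$ be $y$ with block $n$ replaced by the single assignment $(n,j)\mapsto0$. The configurations $z$ and $y_j[m:\zeta_m]$ have the same domain. Both are neutral: each has a block without a $1$, and neither is $0$ on a whole block. By (b), $c$ is decided in $\LL_z$.

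The union $z\cup y_{j'}$ is a configuration in $\mathcal Z(y)$. By (a), its labelling contains both $\LL_z$ and $\LL_{y_{j'}}$. As $\neg c\in R(y_{j'})\subseteq\LL_{y_{j'}}$, consistency gives $\neg c\in\LL_z$. Finally, $j<k_n$ implies $z\subseteq y[n:\zeta_n]$, so (a) gives $\neg c\in\LL_{y[n:\zeta_n]}$.

Thus every attack on $g$ has a member labelled $\out$ in $\LL_{y[n:\zeta_n]}$, and $g\in\LL_{y[n:\zeta_n]}$.

\emph{Step 4: the contradiction.} By (a), the labellings $\LL_{y\restriction n}$ form an increasing chain. Their union $Z$ is consistent and satisfies $Z\subseteq\Phi_\af(Z)$. Also $Z\subseteq R(y)$, since $y{\restriction}n$ is contained in $y$ and in $y[m:\zeta_m]$ for all $m\ge n$. By Step 3 and Lemma~\ref{l:fix}(i), there is a complete labelling $Z^*$ with $Z\subseteq Z^*\subseteq R(y)$.

The partial stable model $\LI(Z^*)$ makes some $b_v$ true in every block, so it makes $a$ false. On the other hand, every $y[m:\zeta_m]$ is neutral. So $a$ is an argument of $\af$, and it is undecided in every $\LL_{y[m:\zeta_m]}$. We obtain $\neg a\in Z^*$ and $\neg a\notin R(y)$, a contradiction.
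\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The upper bounds are Theorems~\ref{t:finite} and~\ref{t:dung}. A program with infinitely many facts needs infinitely many arguments, which settles the case $j\ge k$. For $j<k$, take $k_n=k$ for all $n$. Then $P_{\mathbf k}$ is countable and has width at most $k$. By Theorem~\ref{t:lower}, each countable SETAF representing it has an attack of size at least $k$. For the last assertion, take $k_n=n+2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fo}]
Let $k_n=2$ for all $n$, and fix an effective bijection between the atoms of $P_{\mathbf k}$ and the natural numbers. Let $\mathit{rule}(x,y_1,y_2)$ say that $P_{\mathbf k}$ has a rule with head $x$ whose set of negated atoms is $\{y_1,y_2\}$, possibly with $y_1=y_2$. This relation is decidable. Every decidable relation on the natural numbers is defined, in the least Herbrand model, by a finite definite program over zero and successor \citep{lloyd}. To such a program add
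\[
\mathit{holds}(X)\leftarrow\mathit{rule}(X,Y_1,Y_2),\ \naf\mathit{holds}(Y_1),\ \naf\mathit{holds}(Y_2),
\]
where $\mathit{holds}$ is a new predicate, and let $G$ be the ground instantiation. It is countable and has width at most $2$, so Theorems~\ref{t:finite} and~\ref{t:dung} give the upper bounds.

Identify each ground atom $\mathit{holds}(x)$ with atom number $x$ of $P_{\mathbf k}$. The partial stable models of $G$ are those of $P_{\mathbf k}$, extended by one fixed two-valued interpretation of the other atoms. Hence any framework representing $G$ also represents $P_{\mathbf k}$. By Theorem~\ref{t:lower}, it cannot be a countable AAF.
\end{proof}

\end{document}
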